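# A SHORT CONVERGENCE PROOF FOR SUBSPACE ACCELERATED MATRIX SPLITTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the two global convergence theorems of Robinson, Feng, Nocedal, and Pang for subspace accelerated matrix splitting methods. Both theorems concern a fixed splitting $M=B+C$ with $B$ positive definite. For the linear complementarity problem, we assume as they do that successive splitting steps shrink by a fixed factor. The analysis then reduces to one estimate: if a trial point fails either contraction test, its residual is at most a constant times the trust-region radius. The proof also shows that the whole sequence of residuals tends to zero, where the original theorem asserts this for a subsequence. For the bound-constrained quadratic program, with $M$ symmetric and possibly indefinite, a standard sufficient decrease argument is enough.

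**Key words.** linear complementarity, quadratic programming, matrix splitting, two-phase methods, trust region, global convergence

**AMS subject classifications.** 65K05, 65K15, 90C20, 90C33

## 1. Introduction.

This paper concerns two algorithms of Robinson, Feng, Nocedal, and Pang [8]. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, one of them seeks a solution of the linear complementarity problem

$$\mathrm{LCP}(q,M)\qquad x\ge0,\quad Mx+q\ge0,\quad \langle x,Mx+q\rangle=0 .$$

The other applies when $M$ is symmetric and treats the bound-constrained quadratic program

$$\mathrm{BQP}(q,M)\qquad \underset{x\ge0}{\text{minimize}}\ \ f(x)\triangleq\tfrac12\langle x,Mx\rangle+\langle q,x\rangle ,$$

whose first-order points are the solutions of LCP$(q,M)$. Both algorithms alternate splitting iterations with steps in a predicted subspace. We reprove their convergence theorems, Theorems 2.4 and 3.4 of [8], with no added hypothesis: the splitting $M=B+C$ has $B$ positive definite and, for the LCP algorithm, satisfies Assumption 3.1 below. Our main contribution is the proof of the LCP theorem.

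The difficulty in that theorem is that a rejected step leaves the iterate where it is, so one must exclude an endless run of rejections. Robinson et al. first derive a bound on the trust-region radius that guarantees acceptance [8, Lemmas 3.1 and 3.2]. As they point out, this bound itself depends on the radius, and a separate limiting argument is needed to verify the two contraction tests again [8, Lemma 3.3]. They then arrange inner and outer iterates into a Cauchy sequence and identify its limit by an argument taken from their BQP analysis. We know of no other proof of the theorem. (All comparisons are with the report [8]; we have not examined its journal version.)

We keep the triangle inequalities behind [8, Lemma 3.2] and the division into two cases in [8, Theorem 3.4], and make two changes. First, we measure both contraction tests against the one length that appears in both. Failure of either test then gives the same inequality, which bounds the residual of the trial point by a multiple of the radius. A small radius therefore forces acceptance, by the merit test if not by the contraction tests, and the limiting argument is no longer needed. Second, we follow a single number, the length of the splitting step at the current iterate. This removes the Cauchy sequence and improves the conclusion from a lower limit to a limit.

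The second device is familiar from safeguarded acceleration of fixed-point iterations. It is used by Ouyang et al. [6] and Bian and Li [1] for Anderson acceleration, and by Sengar, Kumar, and Deepmala [9] for projected splitting methods. Those methods take an unaccelerated step after a rejection, so the difficulty above does not arise for them. The principle that a step can fail only if the radius is large relative to an optimality measure comes from trust-region theory [2]. Our BQP proof is the sufficient decrease argument found in Luo and Tseng [4, 5] and Tseng and Yun [10], applied to the algorithm of [8]; we claim no new idea there.

**Notation.** Norms are Euclidean, and the minimum and maximum of vectors are taken by components. We write $B\succ0$ if the possibly asymmetric matrix $B$ satisfies $\langle v,Bv\rangle\ge\mu\|v\|^2$ for some $\mu>0$ and all $v$. The median of three numbers is denoted by $\operatorname{med}$.

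**Preliminaries.** Fix a splitting $M=B+C$ with $B\succ0$, let $\mu$ be as above, and put

$$\beta=1+\|B\|\quad\text{and}\quad L=\max(1,\|C\|/\mu).$$

An LCP with a positive definite matrix has exactly one solution [3, Theorem 3.1.6]. We may therefore define $Tx$ as the solution of LCP$(q+Cx,B)$; the point $T^jx$ is written $\mathrm{FPI}(x,j,B,C)$ in [8]. This fact makes the algorithms well defined, and it is the only result that we quote. We use the two residuals

$$r(x)=\|Tx-x\|\quad\text{and}\quad\phi(x)=\|\min(x,Mx+q)\| .$$

The function $\phi$ is continuous, and its zeros are the solutions of LCP$(q,M)$. The following estimates are classical (see [3, 4, 7]), and all of them come from one inequality.

**LEMMA 1.1.** *If $B\succ0$, then for all $x,x'\in\mathbb R^n$:*

(a) $\|Tx-Tx'\|\le L\|x-x'\|$;

(b) $\phi(x)\le\beta r(x)$ *and* $r(x)\le(\beta/\mu)\phi(x)$;

(c) $\langle Mx+q,\,Tx-x\rangle\le-\mu r(x)^2$ *provided* $x\ge0$.

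*Proof.* Call a pair $(a,b)$ complementary if $a\ge0$, $b\ge0$, and $\langle a,b\rangle=0$. Any two complementary pairs satisfy

$$\langle a-a',b-b'\rangle=-\langle a,b'\rangle-\langle a',b\rangle\le0. \tag{1.1}$$

Let $d=Tx-x$ and $g=Mx+q$. By the definition of $T$, the pair

$$(a,b)=(Tx,\;BTx+Cx+q)=(x+d,\;g+Bd)$$

is complementary. We apply (1.1) with three choices of $(a',b')$.

For (a), take $(Tx',\,BTx'+Cx'+q)$. With $e=Tx-Tx'$, this gives $\mu\|e\|^2\le\langle e,Be\rangle\le\|e\|\,\|C\|\,\|x-x'\|$.

For (b), take $(x-p,\,g-p)$, where $p=\min(x,g)$. This gives $\langle d+p,Bd+p\rangle\le0$, and hence $\mu\|d\|^2+\|p\|^2\le\beta\|d\|\,\|p\|$. Dropping either term on the left yields one of the two bounds.

For (c), take $(x,0)$. This gives $\langle d,g\rangle\le-\langle d,Bd\rangle\le-\mu\|d\|^2$. □

## 2. Bound-constrained quadratic programming.

In this section $M$ is symmetric. We recall the method in Section 2.1 and prove its convergence in Section 2.2. Nothing here is used in Section 3.

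### 2.1. The algorithm.

A *projected search* from $x\ge0$ along $d$ minimizes $f$ over the path $\max(x+\alpha d,0)$, $\alpha\ge0$. Algorithm 2.1 of [8] follows a Cauchy step with two such searches. The first direction comes from further splitting iterations and the second from a subspace problem. The proof does not depend on how these directions are computed, so we leave them arbitrary.

**Algorithm 2.1.** The BQP method of [8].

**Input:** $x^0\ge0$.

**for** $k=0,1,2,\dots$

1. **Optimality test:** Stop if $\phi(x^k)=0$.
2. **Cauchy step:** Let $d^k=Tx^k-x^k$. Let $x^{k,c}$ minimize $f$ over the nonnegative points of the form $x^k+\alpha d^k$ with $\alpha\ge0$.
3. **Acceleration:** Obtain $x^{k+1}$ from $x^{k,c}$ by two successive projected searches.

**end**

The algorithm also stops if one of its three searches has no minimizer. Each search path consists of finitely many feasible closed segments and at most one feasible ray, and $f$ is quadratic on each piece. Such a stop therefore exhibits a feasible ray along which $f\to-\infty$.

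### 2.2. Global convergence.

It suffices to compare the Cauchy step with one fixed step length.

**THEOREM 2.1** ([8, Theorem 2.4]). *Let $M=B+C$ be symmetric with $B\succ0$. Then Algorithm 2.1 either (i) stops at a first-order solution of* BQP$(q,M)$*; (ii) stops with a feasible ray on which $f$ is unbounded below; or (iii) generates an infinite sequence, every limit point of which solves* LCP$(q,M)$ *and so is a first-order solution of* BQP$(q,M)$.

*Proof.* Suppose that the algorithm does not stop, and fix $t\in(0,1]$ with $t\|M\|\le\mu$. The point $x^k+td^k=(1-t)x^k+tTx^k$ is nonnegative, and a projected search cannot increase $f$. By Lemma 1.1(c),

$$f(x^{k+1})\le f(x^k+td^k)\le f(x^k)-t\mu\,r(x^k)^2+\tfrac12t^2\|M\|\,r(x^k)^2\le f(x^k)-\tfrac12t\mu\,r(x^k)^2. \tag{2.1}$$

If $\bar x$ is a limit point, the nonincreasing sequence $f(x^k)$ converges to $f(\bar x)$. Then (2.1) gives $r(x^k)\to0$, Lemma 1.1(b) gives $\phi(x^k)\to0$, and so $\phi(\bar x)=0$. □

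## 3. Linear complementarity problems.

The matrix $M$ may now be asymmetric. The standing hypothesis of [8, Section 3] takes the following form in our notation.

**Assumption 3.1.** *There is a constant $\rho_f\in(0,1)$ such that $r(Tx)\le\rho_f\,r(x)$ for all $x$.*

### 3.1. The algorithm.

We restate Algorithm 3.1 of [8]. Quantities that are recomputed in every iteration are written without the index $k$. In particular, the integers $n_f$ and $n_s$ may vary with $k$ and need not be bounded.

**Algorithm 3.1.** The LCP method of [8].

**Input:** $x^0\ge0$, $\Delta^0>0$, $0<\eta_c<1<\eta_e$, $0<\Delta_R<\Delta_{\max}$, and $0<\rho_u<1$.

Set $\phi^0_{\max}=\max(\phi(x^0),10^5)$.

**for** $k=0,1,2,\dots$

1. **Splitting iterations:** Choose $n_f\ge1$, and set $u=T^{n_f-1}x^k$ and $y=Tu$.
2. **Subspace step:** Choose $s\ge0$ with $\|s-y\|\le\Delta^k$.
3. **Trial point:** Choose $n_s\ge2$, and set $z=T^{n_s}s$ and $\ell=\|Ts-y\|$.
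4. **Acceptance:** Let $c$ be the largest of the ratios $r(Tv)/r(v)$ for $v=x^k,Tx^k,\dots,T^{n_f-1}x^k$ and $v=s,Ts,\dots,T^{n_s-2}s$, where $0/0$ is read as $0$. Set $\rho=\max(\rho_u,(1+c)/2)$. The contraction tests are
$$\ell\le\rho\,r(u)\quad\text{and}\quad r(Ts)\le\rho\,\ell. \tag{3.1}$$
   - [$k\in\mathcal C$] If both tests hold, set $x^{k+1}=z$ and $\phi^{k+1}_{\max}=\phi^k_{\max}$.
   - [$k\in\mathcal M$] Otherwise, if $\phi(z)\le\frac12\phi^k_{\max}$, set $x^{k+1}=z$ and $\phi^{k+1}_{\max}=\frac12\phi^k_{\max}$.
   - [$k\in\mathcal F$] Otherwise, set $x^{k+1}=x^k$ and $\phi^{k+1}_{\max}=\phi^k_{\max}$.

   Set $\Delta^{k+1}=\eta_c\Delta^k$ if $k\in\mathcal F$, and $\Delta^{k+1}=\operatorname{med}(\Delta_R,\eta_e\Delta^k,\Delta_{\max})$ if not.
5. **Optimality test:** Stop if $\phi(x^{k+1})=0$.

**end**

In [8] the points $u,y,s,z$ are called $x^{k,f,n_f-1}$, $x^{k,f,n_f}$, $x^{k,s}$, $x^{k,s,n_s}$. The numbers $c$ and $\rho$ are $c^k_{\max}$ and $\rho^k$, and the tests (3.1) are (3.13) and (3.14). The subspace step of [8] is the positive part of a vector within distance $\Delta^k$ of $y$. Since $y\ge0$, it satisfies our Step 2. Every run of the original algorithm is thus a run of Algorithm 3.1.

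The ratios that define $c$ include those for $v=u$ and $v=s$, and Assumption 3.1 gives $c\le\rho_f$. Since $\rho-c\ge(1-c)/2$, we have

$$r(y)\le c\,r(u),\qquad r(Ts)\le c\,r(s),\qquad c+\tfrac12(1-\rho_f)\le\rho<1. \tag{3.2}$$

### 3.2. Global convergence.

The next lemma bounds the residual of the trial point, whatever the outcome of the contraction tests.

**LEMMA 3.1.** *Let $B\succ0$, let Assumption 3.1 hold, and put $\kappa=1+2L/(1-\rho_f)$. At iteration $k$ of Algorithm 3.1:*

(a) *if $k\in\mathcal C$, then $r(z)\le\rho_f\,r(x^k)$;*

(b) *if $k\notin\mathcal C$, then $r(z)\le\kappa\Delta^k$.*

*Proof.* If $k\in\mathcal C$, then Assumption 3.1, $n_s\ge2$, and the tests (3.1) with $\rho<1$ give

$$r(z)\le\rho_f\,r(Ts)\le\rho_f\,\ell\le\rho_f\,r(u)\le\rho_f\,r(x^k),$$

which is (a).

For (b), the bound $\|s-y\|\le\Delta^k$, the triangle inequality, and Lemma 1.1(a) give

$$\ell\le r(y)+L\Delta^k\quad\text{and}\quad r(s)\le\ell+\Delta^k. \tag{3.3}$$

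We combine these with (3.2). If the first test fails, then $\rho\,r(u)<\ell$, and so

$$\rho\ell\le\rho\,c\,r(u)+\rho L\Delta^k\le c\ell+L\Delta^k .$$

If the second test fails, then, because $c<1\le L$,

$$\rho\ell<r(Ts)\le c\,(\ell+\Delta^k)\le c\ell+L\Delta^k .$$

In both cases $(\rho-c)\ell\le L\Delta^k$, so $\ell\le2L\Delta^k/(1-\rho_f)$ by (3.2). Assumption 3.1 and (3.3) now give $r(z)\le r(s)\le\ell+\Delta^k\le\kappa\Delta^k$. □

The main result follows. It contains [8, Theorem 3.4], which has $\liminf$ in place of $\lim$.

**THEOREM 3.2.** *Let $M=B+C$ with $B\succ0$, and let Assumption 3.1 hold. Then Algorithm 3.1 either stops at a solution of* LCP$(q,M)$ *or generates an infinite sequence with*

$$\lim_{k\to\infty}\phi(x^k)=0 .$$

*In the latter case every limit point of $\{x^k\}$ solves* LCP$(q,M)$*. In particular, if $\{x^k\}$ is bounded, it has a limit point that is a solution.*

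*Proof.* The algorithm stops only at a zero of $\phi$, so suppose that it does not stop. By Lemma 1.1(b) and the continuity of $\phi$, it suffices to show that $r_k\triangleq r(x^k)\to0$. Step 4, Lemma 3.1(a), and Lemma 1.1(b) give

$$r_{k+1}\le\begin{cases}\rho_f\,r_k&\text{if }k\in\mathcal C,\\ (\beta/\mu)\,\phi^{k+1}_{\max}&\text{if }k\in\mathcal M,\\ r_k&\text{if }k\in\mathcal F.\end{cases} \tag{3.4}$$

*Case 1: $\mathcal M$ is infinite.* Then $\phi^k_{\max}\to0$. The inequality $r_k\le(\beta/\mu)\phi^k_{\max}$ holds just after each iteration in $\mathcal M$, and the other iterations preserve it. Hence $r_k\to0$.

*Case 2: $\mathcal M$ is finite.* Then there is an $\varepsilon>0$ with $\frac12\phi^k_{\max}\ge\varepsilon$ for all $k$. For every $k\in\mathcal F$, Lemmas 1.1(b) and 3.1(b) give

$$\varepsilon<\phi(z)\le\beta\,r(z)\le\beta\kappa\Delta^k .$$

If all large $k$ were in $\mathcal F$, we would have $\Delta^k\to0$, contrary to this bound. So $\mathcal C$ is infinite, and (3.4) gives $r_k\to0$. □

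We close the section with three remarks.

- The theorem allows $n_f=1$. This value is used in the experiments of [8, Section 3.3], whereas the analysis there assumes $n_f\ge2$.
- The proof in [8] also yields convergence of the iterates when $\mathcal M$ is finite, and so does ours. For $k\in\mathcal C$, summing the splitting steps and using $r(Ts)\le\ell\le r_k$ gives
$$\|x^{k+1}-x^k\|\le\|y-x^k\|+\ell+\|z-Ts\|\le3r_k/(1-\rho_f).$$
When $\mathcal M$ is finite, (3.4) shows that these bounds have a finite sum over $\mathcal C$. The iterates do not move for $k\in\mathcal F$, so they converge.
- Without boundedness there may be no limit point. Take $M=\operatorname{diag}(0,1)$, $q=0$, and $B=\operatorname{diag}(1,2)$. Then $Tx=\max((x_1,x_2/2),0)$, and Assumption 3.1 holds with $\rho_f=\frac12$. Choose $x^0=(1,1)$, $\Delta^0=\Delta_R=1$, $n_f=n_s=2$, and $s=y+(1,0)$. Every iteration lies in $\mathcal M$, and $x^k=(1+k,\,16^{-k})$.

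## 4. Conclusions.

We have proved both convergence theorems of Robinson et al. [8] under their original hypotheses. For a splitting with $B\succ0$, inequality (1.1) supplies the three estimates that the proofs need. The BQP theorem then follows from a comparison with one fixed step length. Under Assumption 3.1, the LCP theorem follows from Lemma 3.1: a trial point either reduces the splitting residual by a fixed factor or has a residual of the order of the radius. In the second situation the merit test accepts it once the radius is small. That test was introduced in [8] to admit long subspace steps, and using it for short steps as well is what shortens the analysis.
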